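# Typical regions for copula spectral densities with stretched-exponentially small coverage error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series model can be checked by asking whether the estimated copula spectral density stays inside a "typical region" simulated from the fitted model. Birr, Kley and Volgushev proved that, at a fixed frequency, the coverage of such regions tends to the nominal level. We compute the leading term of the coverage error of their pointwise regions and find that it is proportional to the bandwidth. We then show that a data-driven change of at most $n^{-\gamma}$ in the bootstrap critical value reduces the error to $O(\exp(-n^c))$. This holds pointwise and also simultaneously over polynomially many frequencies, quantile levels and bandwidths, and it includes the Monte Carlo error. The adjustment uses the likelihood of the candidate model, and we verify the model assumptions for Gaussian ARMA and GARCH(1,1) processes.

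## 1. Introduction

Comparing a non-parametric spectral estimate with the spectrum of a fitted model is a classical diagnostic; see Paparoditis [2]. Ordinary spectra only see covariances. Hong [3], Li [4] and Hagemann [5] proposed spectra that capture other kinds of dependence, and Dette et al. [6] and Kley et al. [7] developed the theory of copula spectral densities.

Birr, Kley and Volgushev [1] turned these densities into a graphical tool, in which the rank-based estimator is plotted against regions obtained by a parametric bootstrap. Their main result, Proposition 3.1 in [1], states that the coverage is $1-\alpha+o(1)$ for one frequency and finitely many quantile levels. It gives no rate. Later, Goto et al. [8] obtained subsampling bands for the integrated copula spectrum. For ordinary spectra, Chang et al. [9] and Kreiss et al. [10] obtained simultaneous inference by Gaussian approximation. These methods inherit the error of a distributional approximation.

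There are also general ways to reduce the effect of an unknown parameter. Beran's prepivoting [11] gains a power of $n$ per iteration when asymptotic expansions are available. Barber and Janson [12] and Bhaduri et al. [13] simulate conditionally on approximately sufficient statistics. The bound in [13] improves with the number of posterior draws conditioned on, but it does not say whether the resulting regions stay close to the bootstrap regions. Some guarantee of that kind is needed, since a coin flip also has the correct level.

Two works are closest to our construction. Moreira and Mourão [14] obtain approximately similar tests by using a linear combination of null density ratios, found by linear programming, as the critical value. Gibbs, Cherian and Candès [15] show that a quantile regression which includes the test point gives exact coverage under all shifts in the span of the regressors. We use both ideas.

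Our contributions are the following.

* We expand the coverage of the pointwise regions of [1]. The error is in general of the exact order of the bandwidth, for instance $n^{-1/5}$.
* We construct regions whose coverage error is $O(\exp(-n^c))$, simultaneously over frequencies, levels and bandwidths. For every data set, their critical value is within $n^{-\gamma}$ of the plain bootstrap critical value.

The main difficulty is to prove that so small a correction is enough. The regression has a growing number of almost collinear regressors, and it must be controlled outside an event of stretched-exponentially small probability. To our knowledge, no super-polynomial coverage bound was previously available for copula spectral regions. The price is an assumption on the likelihood, which [1] does not need.

Section 2 describes the method, Section 3 states the results, and Section 4 works out an example. The proofs are in the supplement.

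## 2. Description of Method

### 2.1. Copula spectral densities and their estimation

Let $\{P^\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^d$, be a family of laws of strictly stationary processes $(X_t^\theta)$ with continuous marginal distribution functions $F^\theta$. Put $U_t^\theta=F^\theta(X_t^\theta)$, and let $C_h^\theta$ be the distribution function of $(U_h^\theta,U_0^\theta)$. For $\boldsymbol\tau=(\tau_1,\tau_2)\in(0,1)^2$, the copula spectral density is
$$f^\theta_{\boldsymbol\tau}(\omega)=\frac1{2\pi}\sum_{h\in\mathbb Z}\big(C_h^\theta(\boldsymbol\tau)-\tau_1\tau_2\big)e^{-ih\omega}.$$
Given data $X=(X_1,\dots,X_n)$ with empirical distribution function $\hat F_n$, let $J_t(\tau)=\mathbb I\{\hat F_n(X_t)\le\tau\}$ and $\omega_j=2\pi j/n$. The smoothed copula periodogram with kernel $W$ and bandwidth $b$ is
$$\hat f_{\boldsymbol\tau}(\omega)=\frac1{n^2}\sum_{j=1}^{n-1}W_b(\omega-\omega_j)\sum_{t,s=1}^nJ_t(\tau_1)J_s(\tau_2)e^{-i\omega_j(t-s)},\qquad W_b(u)=\frac1b\sum_{j\in\mathbb Z}W\Big(\frac{u+2\pi j}{b}\Big).$$
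This is the normalization of [7]. The formula in [1] differs by a constant factor and a term that is deterministic in the absence of ties. Neither affects coverage.

A *coordinate* $v$ consists of a pair $\boldsymbol\tau$, a frequency $\omega$, a bandwidth $b$, and a choice of real or imaginary part. We write $S_v(X)$ for that part of $\sqrt{nb}\,\hat f_{\boldsymbol\tau}(\omega)$. The user chooses a finite set $V$ of coordinates to be covered simultaneously.

### 2.2. Graphical tools with an adjusted critical value

Throughout, $\|\cdot\|$ is the maximum norm and $\alpha\in(0,1)$ is fixed. For a small $\gamma>0$ put
$$m=\lceil n^{1/20}\rceil,\qquad r=\lceil n^\gamma\rceil,\qquad k=r^7,\qquad \mathcal Z=\frac rk\{-k,\dots,k\}^d.$$
Simulated series keep the first $m$ observations and continue them under the model. We denote by $p_\theta(x)>0$ the conditional density of the continuation $x_{m+1},\dots,x_n$ given $x_1,\dots,x_m$. For ARMA and GARCH models this is the usual recursively computed likelihood.

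A *lattice point* is an element of $n^{-1/2}\mathbb Z^d$. Ties between lattice points are broken lexicographically. Let $A_\vartheta$ be the set of $x$ for which $\vartheta$ maximizes $p_\theta(x)$ among the lattice points within distance $r/\sqrt n$ of $\vartheta$. Let $\varrho(u)=\max\{(1-\alpha)u,-\alpha u\}$.

**Algorithm 1.** The inputs are the data $X$, an estimate $\hat\theta$, the set $V$, and a number $R$ of replicates.

1. Let $\vartheta$ maximize $p_\theta(X)$ among the lattice points within distance $r/\sqrt n$ of $\hat\theta$.
2. Put $X^0=X$ and draw independent continuations $X^1,\dots,X^R$ from $p_\vartheta$.
3. Let $\hat\mu_v\mp\hat w_v$ be the $\alpha/2$ and $1-\alpha/2$ sample quantiles of $S_v(X^0),\dots,S_v(X^R)$. If $\hat w_v=0$, replace it by $1$. Put
$$T_i=\max_{v\in V}|S_v(X^i)-\hat\mu_v|/\hat w_v,$$
and let $q_{\rm pl}$ be the $1-\alpha$ sample quantile of $T_1,\dots,T_R$.
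4. Put $\mathcal I=\{0\}\cup\{i:X^i\in A_\vartheta\}$ and $L_z=p_{\vartheta+z/\sqrt n}/p_\vartheta$. Let $\hat\beta$ minimize
$$\sum_{i\in\mathcal I}\varrho\Big(T_i-\sum_{z\in\mathcal Z}\beta_zL_z(X^i)\Big),$$
and put $q_{\rm reg}=\sum_z\hat\beta_zL_z(X^0)$.
5. Let $q$ be the point of $[q_{\rm pl}-1/r,\,q_{\rm pl}+1/r]$ nearest to $q_{\rm reg}$. Plot $S_v(X)$ together with the region $\hat\mu_v\pm q\hat w_v$, $v\in V$.

If a required parameter value lies outside $\Theta$, the procedure of [1] is used instead.

The estimator is *covered* if $T_0<q$ and not covered if $T_0>q$. If $T_0=q$, it is declared not covered with probability $\varphi_0$. Here $\varphi$ is the solution of smallest Euclidean norm of the dual of Step 4,
$$\text{maximize }\sum_{i\in\mathcal I}\varphi_iT_i\quad\text{subject to}\quad\varphi\in[0,1]^{\mathcal I},\quad\sum_{i\in\mathcal I}(\varphi_i-\alpha)L_z(X^i)=0\quad(z\in\mathcal Z).\tag{1}$$
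The $\varphi_i$ are the regression rank scores of Gutenbrunner and Jurečková [16].

Steps 1–3 are the procedure of [1] with three small changes: the estimate lies on a lattice, the initial values are kept, and the data enter the scaling quantiles. One frequency and a grid of levels give Algorithm 2 of [1]. For a single coordinate, $\hat\mu_v\pm\hat w_v$ is the interval of Algorithm 1 of [1], and $q_{\rm pl}\to1$ in probability under the assumptions below.

## 3. Formal justification of the adjusted regions

The data are drawn from $P^{\theta_0}$, and $\mathcal N\subset\Theta$ is a fixed neighborhood of $\theta_0$. A sequence is *negligible* if it is $O(\exp(-n^c))$ for some $c>0$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Such statements are always uniform in $\theta\in\mathcal N$ and $v\in V$.

Let $(\epsilon_t)$ be i.i.d. and $\xi_t=\xi(\epsilon_t,\epsilon_{t-1},\dots)$. Define $\xi_t^{[j]}$ by replacing $\epsilon_s$, $s\le t-j$, with independent copies, using fresh copies for each $t$. We call $(\xi_t)$ *regular* if, for some $K<\infty$ and $\rho<1$ not depending on $\theta$,
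$$\mathbb P(\|\xi_0\|>x)\le Ke^{-x^{1/K}},\qquad \mathbb P(\|\xi_0-\xi_0^{[j]}\|>\rho^j)\le K\rho^j\qquad(x>0,\ j\ge1).$$
We use the following assumptions.

**(G)** For $\theta\in\mathcal N$, $X_t^\theta$ is a function of $\epsilon_t,\epsilon_{t-1},\dots$, and $(U_t^\theta)$ is regular.

**(W)** $W$ is real, even, of bounded variation and supported in $[-\pi,\pi]$, and $\int W=1$.

**(L)** Let $X^*$ be the continuation under $\theta\in\mathcal N$ of the first $m$ observations, and let $Q_\theta$ be its law. It can be constructed from innovations $(\epsilon_t)$, independent of those observations, so that the following hold.

* **(L1)** The total variation distance between $Q_{\theta_0}$ and the law of $X$ is negligible.
* **(L2)** W.o.p., $|F^\theta(X_t^*)-U_t^\theta|\le1/n$ for $2m<t\le n$.
* **(L3)** There are regular martingale differences $\psi_t$ whose covariance matrix $I_\theta$ has eigenvalues bounded away from zero, such that w.o.p.
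$$\frac{p_{\theta+z/\sqrt n}(X^*)}{p_\theta(X^*)}=\exp\Big(z^\top\Delta-\tfrac12z^\top I_\theta z+\eta(z)\Big),\qquad\|z\|<n^{1/10}.\tag{2}$$
Here $\Delta=n^{-1/2}\sum_{t=1}^n\psi_t$, and $\eta$ extends holomorphically to $\{z\in\mathbb C^d:\|z\|<n^{1/10}\}$ with $|\eta|\le n^{-1/10}$.

**(E)** W.o.p., $\|\hat\theta-\theta_0\|\le r/(4\sqrt n)$.

**(V)** For some $\kappa>0$ and all large $n$, we have $|V|\le n^{1/\kappa}$ and $n^\kappa\le R\le n^{1/\kappa}$, and every $v\in V$ satisfies $n^{\kappa-1}\le b\le n^{-\kappa}$ and $\inf_{\theta\in\mathcal N}\operatorname{Var}S_v^U\ge\kappa$. Here $S_v^U$ is $S_v$ with $J_t(\tau)$ replaced by $\mathbb I\{U_t^\theta\le\tau\}$.

**Remark 3.1.** The kernels and the range of bandwidths are those of [1]. The variance bound is a uniform version of the non-degeneracy condition used there. Suppose that $W\ge0$ and that the spectral density matrix of the indicators at the distinct levels in $v$ is uniformly positive definite. Then the bound holds for real parts at all frequencies, and for imaginary parts with $\tau_1\ne\tau_2$ at all $\omega\in[\pi b,\pi-\pi b]$; see Section 5.1.

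**Remark 3.2.** Suppose that $\gamma<1/10$ and that the data are geometrically strongly mixing. The familiar median trick then turns any $\sqrt n$-consistent estimator into one satisfying (E).

Split the sample into $2r$ blocks, apply the estimator to every second block, and let $\theta'$ be the coordinatewise median. Each block estimate misses $\theta_0$ by more than $r/(12\sqrt n)$ with probability $\pi_n\to0$. Hence $\theta'$ does so with probability at most $2^r(\pi_n^{r/2}+Cr\rho^{n/(2r)})$, which is negligible. Replace $\hat\theta$ by $\theta'$ when they differ by more than $r/(6\sqrt n)$. The result satisfies (E) and equals $\hat\theta$ with probability tending to one.

**Example 3.1.** Assumptions (G) and (L) hold for the following models with Gaussian innovations.

(a) ARMA$(p,q)$ with known or unknown innovation variance. At $\theta_0$, the two polynomials have no zeros in the closed unit disc and no common zeros, and their top coefficients are not both zero.

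(b) GARCH(1,1), that is, $X_t=h_t^{1/2}\epsilon_t$ and $h_t=\theta_1+\theta_2X_{t-1}^2+\theta_3h_{t-1}$, with positive parameters and $\theta_2+\theta_3<1$.

These processes are geometrically strongly mixing [18, 19], so Remark 3.2 applies. They include all three candidate classes in the simulation study of [1]. We have not verified (L) for EGARCH models.

Our main result is the following.

**Theorem 3.1.** *Assume (G), (W), (L) and (V). There is $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0]$ and every estimator satisfying (E), the regions of Algorithm 1 satisfy*
$$\mathbb P(\text{the estimator is covered at all }v\in V)=1-\alpha+O\big(\exp(-n^c)\big)$$
*for some $c>0$. Moreover, $|q-q_{\rm pl}|\le n^{-\gamma}$ for every data set.*

The last statement does not require a correct model. Any departure that exceeds the plain critical value by more than $n^{-\gamma}$ is still displayed. Without randomization on the boundary, the closed regions have coverage at least $1-\alpha-O(\exp(-n^c))$.

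The next result shows that the original procedure does not have this accuracy. Fix $\boldsymbol\tau\in(0,1)^2$ and $\omega\in(0,\pi)$, and consider the following condition.

**(S)** $W$ is Lipschitz on $\mathbb R$. The map $(\theta,\boldsymbol u,\lambda)\mapsto f^\theta_{\boldsymbol u}(\lambda)$ is $C^2$ for $(\theta,\boldsymbol u)$ near $(\theta_0,\boldsymbol\tau)$. For $j=1,2$,
$$\mathbb P\big(\mathbb I\{U_0^\theta\le\tau_j\}\ne\mathbb I\{U_0^{\theta_0}\le\tau_j\}\big)\le K\|\theta-\theta_0\|.$$
For some centered regular $(\chi_t)$, with probability $1-O(n^{-1/4})$,
$$\Big\|\sqrt n(\hat\theta-\theta_0)-n^{-1/2}\sum_{t=1}^n\chi_t\Big\|\le n^{-1/4}.$$

If $\tau_1=\tau_2$, then $\boldsymbol u$ is restricted to the diagonal and treated as one variable, so that sums over $j$ have one term. With $Y_t(u)=\mathbb I\{U_t^{\theta_0}\le u\}-u$, and all spectra and derivatives evaluated at $(\theta_0,\boldsymbol\tau,\omega)$, define
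$$\dot f=\nabla_\theta\Re f,\qquad\Sigma=\sum_s\mathbb E\chi_0\chi_s^\top,\qquad\sigma^2=\pi\Big(f_{(\tau_1,\tau_1)}f_{(\tau_2,\tau_2)}+\Re(f_{\boldsymbol\tau}^2)\Big)\int W^2,$$
$$\Gamma=\frac1{2\pi}\sum_{h,s}\cos(h\omega)\,\mathbb E[\chi_sY_h(\tau_1)Y_0(\tau_2)]-\sum_j\partial_{u_j}\Re f\sum_s\mathbb E[\chi_sY_0(\tau_j)].$$
Let $\Phi$ be the standard normal distribution function and $x_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Proposition 3.2.** *Assume (G), (W), (S), $\sigma^2>0$, $R\ge n$, and $n^{\kappa-1/4}\le b\le n^{-\kappa}$ for some $\kappa>0$. As in Algorithm 1 of [1], let $l_R$ and $u_R$ be the $\alpha/2$ and $1-\alpha/2$ sample quantiles of $\Re\hat f_{\boldsymbol\tau}(\omega)$ over $R$ series drawn from $P^{\hat\theta}$. Then*
$$\mathbb P\big(l_R\le\Re\hat f_{\boldsymbol\tau}(\omega)\le u_R\big)=1-\alpha+x_\alpha\Phi'(x_\alpha)\,\frac{2\dot f^\top\Gamma-\dot f^\top\Sigma\dot f}{\sigma^2}\,b+o(b).$$

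This is a second-order form of the distortion of plug-in p-values studied by Robins, van der Vaart and Ventura [17].

Theorem 3.1 rests on the following two properties of the regression in Step 4.

**Theorem 3.3.**

(a) *Assume (L1), (L3), (E) and $\gamma<1/10$. With $q_{\rm reg}$ in place of $q$, the coverage differs from $1-\alpha$ by a negligible amount, uniformly in $R$ and in the finite set $V$.*

(b) *Under the assumptions of Theorem 3.1, $|q_{\rm reg}-q_{\rm pl}|\le1/r$ w.o.p. if $\gamma$ is small enough.*

## 4. A worked example

Consider $X_t=\theta X_{t-1}+\epsilon_t$ with standard normal innovations, $\theta_0=0$ and $\tau_1=\tau_2=1/2$. Let $\hat\theta=\sum X_tX_{t-1}/\sum X_t^2$.

For $h\ne0$, the copula $C_h^\theta$ is Gaussian with correlation $\theta^{|h|}$, which gives the smoothness in (S). The signs of $X_0^\theta$ and $X_0^0$ differ with probability $\arcsin|\theta|/\pi$. Lemma 5.1(i) gives the expansion of $\hat\theta$ with $\chi_t=\epsilon_t\epsilon_{t-1}$. Thus (S) holds, and $\Sigma=1$. Further,
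$$f^\theta_{(1/2,1/2)}(\omega)=\frac1{8\pi}+\frac1{2\pi^2}\sum_{h\ge1}\arcsin(\theta^h)\cos(h\omega),$$
so $\dot f=\cos\omega/(2\pi^2)$ and $\sigma^2=\int W^2/(32\pi)$. In the first sum defining $\Gamma$, only $h=\pm1$ contribute, each with expectation $1/(2\pi)$. The second sum vanishes. Hence $\Gamma=\dot f$, and the original regions have coverage
$$1-\alpha+\frac{8x_\alpha\Phi'(x_\alpha)\cos^2\omega}{\pi^3\int W^2}\,b+o(b).$$

For the Epanechnikov kernel and $\alpha=0.05$, the leading error term is approximately $0.155\,b\cos^2\omega$. With $b\asymp n^{-1/5}$ and $\omega\ne\pi/2$, the error is therefore of exact order $n^{-1/5}$, whereas Algorithm 1 has error $O(\exp(-n^c))$. This comparison is asymptotic. The exponents $\gamma_0$ and $c$ given by our proof are small, the grid $\mathcal Z$ has not been optimized, and we report no simulations.

# Supplement

## 5. Proofs

### 5.1. Notation and two lemmas

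The constants $c,C>0$ may change from line to line, and $n$ is large. Fix a small $\nu>0$ and put $\ell=\lceil n^\nu\rceil$. Write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le\ell^CB$ w.o.p. for some $C$ not depending on $\nu$.

Since $\nu$ is at our disposal, powers of $\ell$ are absorbed by any fixed negative power of $n$. Such bounds hold simultaneously for polynomially many variables. If each moment of $A/B$ grows at most polynomially, as will always be the case, then $A\prec B$ implies $(\mathbb E|A|^p)^{1/p}\le\ell^CB$ for fixed $p$.

For regular sequences put $\bar\xi_t=\xi_t^{[\ell]}$, using the same copies for all sequences. The barred sequences are jointly stationary and have the original marginals. They are $\ell$-dependent, meaning that collections with index sets at distance at least $\ell$ are independent. W.o.p., $\max_{t\le n}\|\bar\xi_t-\xi_t\|\le1/n$. Replacing remote innovations across the largest gap between the indices also shows that joint cumulants of regular sequences, and of the indicators $\mathbb I\{U_t^\theta\le u\}$, decay geometrically.

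**Lemma 5.1.**

(i) *If $(\xi_t)$ is centered and regular and $J\subset\{1,\dots,n\}$, then $\sum_{t\in J}\xi_t\prec|J|^{1/2}$. The same holds for $\bar\xi_t$.*

(ii) *Let $(\xi_t,\zeta_t)_{t\le n}$ be $\ell$-dependent, centered and bounded by a constant, with $\mathbb E\xi_t^2\le\delta$. For deterministic $a_t$, and a deterministic matrix $A=(a_{ts})$ with Euclidean row norms $\rho_t$ and Frobenius norm $\|A\|_F$,*
$$\sum_ta_t\xi_t\prec\Big(\delta\sum_ta_t^2\Big)^{1/2}+\max_t|a_t|,\qquad\sum_{t,s}a_{ts}(\xi_t\zeta_s-\mathbb E\xi_t\zeta_s)\prec\sqrt\delta\,\|A\|_F+\max_t\rho_t.$$

**Proof.** The linear bound follows from Bernstein's inequality on each residue class modulo $\ell$. For (i), apply it to $\bar\xi_t$ truncated at $\ell$ and recentered. W.o.p. the truncation changes no term, and it changes the mean negligibly.

In the quadratic form, apply the linear bound, with $2\ell$ in place of $\ell$, to each diagonal with $|t-s|<\ell$. The terms with $s\le t-\ell$ sum to $\sum_t\xi_tB_t$, where $B_t=\sum_{s\le t-\ell}a_{ts}\zeta_s\prec\rho_t$. Truncate $B_t$ at $\ell^C\rho_t$, which w.o.p. changes nothing. Along a residue class modulo $\ell$, the terms are then martingale differences. They are bounded by $\ell^C\max_t\rho_t$, and their conditional variances sum to at most $\ell^C\delta\|A\|_F^2$. Freedman's martingale version of Bernstein's inequality gives the claim. Reversing time handles $s\ge t+\ell$. $\square$

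Let $a(h)=a_v(h)$ be the real or imaginary part, according to $v$, of
$$\sqrt{nb}\,n^{-2}\sum_{j=1}^{n-1}W_b(\omega-\omega_j)e^{-i\omega_jh}.$$
Then $S_v=\sum_{t,s}a(t-s)J_t(\tau_1)J_s(\tau_2)$. The sequence $a$ has period $n$ and sums to zero over a period. Constants may therefore be subtracted from either factor.

The weights $W_b(\omega-\omega_j)$ have $O(nb)$ nonzero terms, and their maximum and total variation are $O(1/b)$. The triangle inequality, Parseval's identity and summation by parts give, for $H\ge1$,
$$\max_h|a(h)|\le C\sqrt{b/n},\qquad n\sum_{|h|\le n/2}a(h)^2\le C,\qquad n\sum_{H<|h|\le n/2}a(h)^2\le\frac C{bH}.\tag{3}$$

To verify Remark 3.1, write $S_v^U$ as a quadratic form with symmetric matrix $\tilde A$ in the centered indicators at the distinct levels. Their covariance matrix $\Omega$ has eigenvalues bounded below. By (3), the fourth cumulants contribute $O(b)$ to the variance. The remaining part is
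$$2\operatorname{tr}(\tilde A\Omega\tilde A\Omega)\ge c\|\tilde A\|_F^2\ge c\,\frac bn\sum_{j=1}^{n-1}\big(W_b(\omega-\omega_j)\pm W_b(\omega+\omega_j)\big)^2,$$
with the plus sign for real parts. This is bounded below in the stated cases.

Now put $\bar Y_t(u)=\mathbb I\{\bar U_t^\theta\le u\}-u$ and
$$\mathcal Q_v(\boldsymbol u)=\sum_{t,s}a(t-s)\bar Y_t(u_1)\bar Y_s(u_2),\qquad\mu_v(\boldsymbol u)=\mathbb E\mathcal Q_v(\boldsymbol u),\qquad H_v=\mathcal Q_v(\boldsymbol\tau)-\mu_v(\boldsymbol\tau).$$
By Lemma 5.1, $H_v\prec1$. The next lemma is a quantitative version of the reduction from ranks to known margins in [7].

**Lemma 5.2.** *Assume (G), (W) and $1/n\le b\le1$. Let $S_v$ be computed from the stationary series $X^\theta$, or from a series $X^*$ satisfying (L2). There is a random $\hat{\boldsymbol u}$, with $\hat u_1=\hat u_2$ if $\tau_1=\tau_2$, such that*
$$\hat u_j=\tau_j-\frac1n\sum_t\bar Y_t(\tau_j)+O_\prec(n^{-3/4}),\qquad S_v=\mu_v(\hat{\boldsymbol u})+H_v+O_\prec(n^{-1/4}).$$
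*Moreover, $\mu_v(\hat{\boldsymbol u})-\mu_v(\boldsymbol\tau)\prec\sqrt b$.*

**Proof.** Lemma 5.1 on the grid $n^{-1}\mathbb Z\cap[0,1]$ and monotonicity give, uniformly in $u,u'\in[0,1]$,
$$\sum_t\big(\bar Y_t(u)-\bar Y_t(u')\big)\prec1+\sqrt{n|u-u'|}.\tag{4}$$
Let $U_t'$ be $F^\theta$ applied to the series. Let $u_j'$ be the $(\lfloor n\tau_j\rfloor+1)$-th smallest of these values, and let $\hat u_j$ be the nearest grid point. Then
$$\mathbb I\{U_t'<u_j'\}\le J_t(\tau_j)\le\mathbb I\{U_t'\le u_j'\}.$$
W.o.p., each of these three indicators equals $\mathbb I\{\bar U_t^\theta\le\hat u_j\}$ unless $t\le2m$ or $|\bar U_t^\theta-\hat u_j|\le3/n$. By (4), there are $O_\prec(m)$ such indices. The sums of the outer indicators enclose $n\tau_j$, so
$$n\hat u_j+\sum_t\bar Y_t(\hat u_j)=n\tau_j+O_\prec(m).$$
One application of (4) gives $\hat u_j-\tau_j\prec n^{-1/2}$, and a second gives the expansion of $\hat u_j$.

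By (3) and Lemma 5.1, $\sum_sa(\pm(t-s))\bar Y_s(u)\prec n^{-1/2}$, uniformly in $t$ and in grid points $u$. Changing $O_\prec(m)$ indicators therefore gives
$$S_v-\mathcal Q_v(\hat{\boldsymbol u})\prec m^2n^{-1/2}\le n^{-1/4}.$$
For a grid point $\boldsymbol u$ within $\ell^Cn^{-1/2}$ of $\boldsymbol\tau$, the difference $\mathcal Q_v(\boldsymbol u)-\mu_v(\boldsymbol u)-H_v$ is a sum of two centered quadratic forms. Each has a factor with variance at most $\ell^Cn^{-1/2}$. By Lemma 5.1 the difference is $O_\prec(n^{-1/4})$, simultaneously for all these points, and hence at $\hat{\boldsymbol u}$.

Finally, only pairs with $|t-s|<\ell$ contribute to $\mu_v$, and copulas are Lipschitz. Thus $\mu_v$ has Lipschitz constant at most $C\ell\sqrt{nb}$. $\square$

### 5.2. Proof of Example 3.1

For a path $x$, define residuals $e_t(\theta)$ and variances $h_t(\theta)$ as follows. In the ARMA model, $e_t=\sum_{j\ge0}\pi_j(\theta)x_{t-j}$ is given by the inverse filter and $h_t$ is the innovation variance. In the GARCH model,
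$$e_t=x_t,\qquad h_t=\frac{\theta_1}{1-\theta_3}+\theta_2\sum_{j\ge1}\theta_3^{j-1}x_{t-j}^2.$$
Finite paths are extended by zeros. Put $\lambda_t=-\frac12(\log(2\pi h_t)+e_t^2/h_t)$. The continuation $X^*$ solves $e_t(\theta)=h_t(\theta)^{1/2}\epsilon_t$ for $t>m$, so $p_\theta=\exp\sum_{t>m}\lambda_t(\theta)$. Stars mark quantities computed from $X^*$ instead of $X^\theta$. We take $\mathcal N$ small. Both paths then have uniformly bounded second moments.

**Conditions (G) and (L2).** For ARMA, $X_t^*-X_t^\theta$ is a linear combination of $e_s^*-e_s$, $s\le m$, with coefficients $O(\rho^{t-s})$. For GARCH and $t>m$,
$$h_{t+1}^*-h_{t+1}=(\theta_2\epsilon_t^2+\theta_3)(h_t^*-h_t).$$
In both cases,
$$\mathbb E|X_t^*-X_t^\theta|+\mathbb E|(X_t^*)^2-(X_t^\theta)^2|\le C\rho^{t-m}.\tag{5}$$
The same argument gives the bound $C\rho^j$ when the innovations up to time $t-j$ are replaced by copies. Since $F^\theta$ has a uniformly bounded density, (G) and (L2) follow from Markov's inequality.

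**Condition (L1).** Let primes mark quantities computed from the data with $X_t$, $t\le0$, set to zero. Consider the conditional law of $X_{m+1},\dots,X_n$ given the infinite past. By the chain rule, its expected Kullback–Leibler divergence from $p_{\theta_0}$ is at most
$$C\sum_{t>m}\mathbb E\big[(e_t-e_t')^2+|h_t-h_t'|\big]\le C\rho^m.$$
Pinsker's inequality gives (L1).

**Condition (L3).** For the stationary path, and for $X^*$ when $t>m$, there are variables $N_t\ge1$ with uniformly exponential tails and the following property. The function $\theta'\mapsto\lambda_t(\theta')-\lambda_t(\theta)$ is holomorphic and bounded by $CN_t$ on the complex polydisc $\|\theta'-\theta\|<c/N_t$.

For ARMA, take $N_t=1+(\sum_j\rho^j|x_{t-j}|)^2$ with $\rho$ close to one, and note that the paths are Gaussian. For GARCH, fix $\rho\in(\sup_{\mathcal N}\theta_3,1)$. Let $N_t$ be the least integer $N\ge1+\epsilon_t^2$ with $\sum_{j>N}\rho^jx_{t-j}^2\le1$. Markov's inequality gives the tail bound. Splitting the series for $h_t$ at $N_t$ gives, on the polydisc,
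$$|h_t(\theta')-h_t(\theta)|\le C\|\theta'-\theta\|\big(N_th_t(\theta)+1\big)\le h_t(\theta)/2,$$
which proves the property. By Cauchy's estimates, the derivatives of $\lambda_t$ of orders one to three are bounded by $CN_t^4$ on the polydisc of half the radius.

The score $\psi_t=\nabla\lambda_t(\theta)$ and the Hessian $\nabla^2\lambda_t(\theta)$ are polynomials in $1/h_t$, $e_t$, and the first two derivatives of $e_t$ and $h_t$. These arguments are bounded in $L^1$. Their filters decay geometrically and $h_t\ge c$, so by (5) they change by $O(\rho^{t-m})$ in $L^1$ when $X^\theta$ is replaced by $X^*$. By Markov's inequality, for some $\rho_1<1$ the polynomials change by at most $\rho_1^{t-m}$ outside an event of probability $C\rho_1^{t-m}$. The same reasoning applies when remote innovations are replaced, so the score and Hessian are regular.

The scores are martingale differences, and $I_\theta=\mathbb E\psi_t\psi_t^\top=-\mathbb E\nabla^2\lambda_t(\theta)$. This matrix is continuous in $\theta$ by uniform integrability. It is nonsingular at $\theta_0$; see [20, Section 8.8] and [21]. Lemma 5.1(i) now gives
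$$\sum_{t>m}\nabla\lambda_t^*(\theta)=\sqrt n\,\Delta+O_\prec(m),\qquad\sum_{t>m}\nabla^2\lambda_t^*(\theta)=-nI_\theta+O_\prec(\sqrt n).$$
Since $\max_tN_t\prec1$, Taylor's formula gives (2) with
$$\eta(z)\prec n^{-1/2}\big(m\|z\|+\|z\|^2+\|z\|^3\big)\le Cn^{-1/5},$$
uniformly over complex $z$ with $\|z\|<n^{1/10}$. $\square$

### 5.3. Proofs of Theorem 3.1 and Proposition 3.2

**Proof of Theorem 3.1.** By Theorem 3.3(b), $q=q_{\rm reg}$ w.o.p. The coverage statement then follows from Theorem 3.3(a). The bound on $|q-q_{\rm pl}|$ holds by Step 5. $\square$

**Proof of Proposition 3.2.** Put
$$f_n(\theta,\boldsymbol u)=\frac{2\pi}n\sum_{j=1}^{n-1}W_b(\omega-\omega_j)\Re f_{\boldsymbol u}^\theta(\omega_j).$$
By (S), its second derivatives are bounded and its first derivatives converge to those of $\Re f_{\boldsymbol u}^\theta(\omega)$. The covariances of the indicators decay geometrically, so their expected periodogram at $\omega_j\ne0$ is $f_{\boldsymbol u}^\theta(\omega_j)+O(1/n)$. Hence $\mu_v(\boldsymbol u)=\sqrt{nb}\,f_n(\theta,\boldsymbol u)+O(n^{-1/2})$. Under $P^\theta$, Lemma 5.2 and Taylor's formula give
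$$S_v=\sqrt{nb}\,f_n(\theta,\boldsymbol\tau)+D^\theta+O_\prec(n^{-1/4}),\qquad D^\theta=H_v-\sqrt{\frac bn}\sum_j\partial_{u_j}f_n(\theta,\boldsymbol\tau)\sum_t\bar Y_t(\tau_j).\tag{6}$$

Let $s_n^2=\operatorname{Var}D^{\theta_0}$. The linear term has variance $O(b)$, and $\operatorname{Var}H_v\to\sigma^2$ by the covariance formula for smoothed periodograms [22, Theorem 7.4.3 and Corollary 7.4.3]. Thus $s_n\to\sigma$. If $\|\theta-\theta_0\|\le\ell^Cn^{-1/2}$, then (S) and Lemma 5.1(ii) give $D^\theta-D^{\theta_0}\prec n^{-1/4}$. For these $\theta$, the standard deviation of $D^\theta$ is $s_n+O(\ell^Cn^{-1/4})$.

*Normal approximation.* Put $\Xi=n^{-1/2}\sum_t\bar\chi_t$ and
$$D'=D^{\theta_0}-\sqrt b\,\nabla_\theta f_n(\theta_0,\boldsymbol\tau)^\top\Xi.$$
We claim that $D^\theta$ and $D'$ are within Kolmogorov distance $\ell^Cn^{-1/4}$ of centered normal laws with the same variances.

Since $W$ is Lipschitz, the first differences of the weights are $O(n^{-1}b^{-2})$, and $O(nb)$ of them are nonzero. Parseval's identity gives $\sum_{|h|\le n/2}h^2a(h)^2\le C/(nb^2)$. Hence
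$$\sum_{|t-s|>\sqrt n}a(t-s)^2\le\frac C{nb^2}+\frac C{\sqrt n}\le\frac C{\sqrt n},$$
where the second term accounts for pairs within distance $\sqrt n$ modulo $n$. By Lemma 5.1, deleting these entries from the centered quadratic form costs $O_\prec(n^{-1/4})$.

Group the remaining terms according to $t$, in consecutive blocks of length between $3\sqrt n$ and $7\sqrt n$. This gives $O(\sqrt n)$ centered, $1$-dependent summands, each $O_\prec(n^{-1/4})$. For a centered $1$-dependent sum of variance one, the Kolmogorov distance to $\Phi$ is at most a constant times the sum of the third absolute moments [23, Theorem 2.6]. This proves the claim.

*Coverage.* With probability $1-O(n^{-1/4})$, we have $\|\hat\theta-\theta_0\|\le\ell^Cn^{-1/2}$. Conditionally on such a $\hat\theta$, the claim, (6) and the Dvoretzky–Kiefer–Wolfowitz inequality show that $\sqrt{nb}\,l_R$ and $\sqrt{nb}\,u_R$ equal
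$$\sqrt{nb}\,f_n(\hat\theta,\boldsymbol\tau)\mp x_\alpha s_n+O_\prec(n^{-1/4}).$$
Expand $f_n$ in $\theta$ and use (S). The coverage then lies, up to $O(n^{-1/4})$, between the two probabilities $\mathbb P(|D'|\le x_\alpha s_n\pm\ell^Cn^{-1/4})$. It therefore equals
$$2\Phi\big(x_\alpha s_n/\sqrt{\operatorname{Var}D'}\big)-1+O(\ell^Cn^{-1/4}).\tag{7}$$
The remainder is $o(b)$ for small $\nu$.

The numbers $\sqrt{n/b}\,a(h)$ are bounded and converge to $\cos(h\omega)/(2\pi)$ for each $h$. Removing the bars changes covariances negligibly, and the third cumulants are summable. Dominated convergence gives $b^{-1/2}\operatorname{Cov}(\Xi,D^{\theta_0})\to\Gamma$ and $\operatorname{Cov}\Xi\to\Sigma$. Consequently,
$$\operatorname{Var}D'=s_n^2-b\big(2\dot f^\top\Gamma-\dot f^\top\Sigma\dot f\big)+o(b).$$
Substituting this in (7) completes the proof. $\square$

### 5.4. Proof of Theorem 3.3

#### 5.4.1. Proof of (a)

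*Localization.* Let $\mathcal C$ be the set of lattice points within $r/(4\sqrt n)$ of $\theta_0$. It has $O(r^d)$ elements. By Lemma 5.1(i), $\|\Delta\|\le\sqrt r$ w.o.p. in (2).

Apply (2) at $\theta_0$, and transfer the conclusion to the data by (L1). W.o.p., the log-likelihood ratio is at least $-C\sqrt r$ at the lattice point nearest to $\theta_0$. It is at most $Cr^{3/2}-cr^2$ when $r/4<\|z\|\le2r$. Hence the best lattice point within $2r/\sqrt n$ of $\theta_0$ belongs to $\mathcal C$. By (E), it is w.o.p. the point selected in Step 1. It is also the only $\vartheta\in\mathcal C$ with $X\in A_\vartheta$.

*Exact calibration on the grid.* This step is the exchangeability argument of [15]. Fix $\vartheta\in\mathcal C$, run Steps 2–4 with $\mathcal I=\{i\ge0:X^i\in A_\vartheta\}$, and put $\varphi_i=\alpha$ for $i\notin\mathcal I$.

Problem (1) is feasible, because $\varphi\equiv\alpha$ satisfies the constraints. Its minimum-norm solution is unique and therefore equivariant under permutations. Since $\varrho(u)=\max_{0\le\varphi\le1}(\varphi-\alpha)u$, complementary slackness gives $\varphi_i=1$ for a positive regression residual and $\varphi_i=0$ for a negative one. Thus, when $X^0\in A_\vartheta$, the conditional probability of non-coverage is $\varphi_0$. With $e_\vartheta(x)=\mathbb E[\varphi_0-\alpha\mid X^0=x]$, localization yields
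$$\mathbb P(\text{not covered})-\alpha=\sum_{\vartheta\in\mathcal C}\int e_\vartheta\,dQ_{\theta_0}+\text{a negligible term}.\tag{8}$$
If $X^0$ has law $Q_\vartheta$, then $X^0,\dots,X^R$ are exchangeable. The constraints in (1) give, for every $z\in\mathcal Z$,
$$\int e_\vartheta\,dQ_{\vartheta+z/\sqrt n}=\mathbb E\big[(\varphi_0-\alpha)L_z(X^0)\big]=\frac1{R+1}\mathbb E\sum_{i=0}^R(\varphi_i-\alpha)L_z(X^i)=0.\tag{9}$$

*From the grid to $\theta_0$.* Markov's polynomial inequality states that $\sup|P'|\le(2N^2/l)\sup|P|$ for a polynomial of degree $N$ on an interval of length $l$. Let $P$ have total degree at most $r^3$ on $[-r,r]^d$. Its partial derivatives are then bounded by $r^5\sup|P|$. The mesh of $\mathcal Z$ is $r^{-6}$, so $\sup|P|\le2\max_{\mathcal Z}|P|$ when $r\ge d$.

Put $z_0=\sqrt n(\theta_0-\vartheta)$. By the Hahn–Banach theorem, there are real weights $w_z$ with
$$\sum_{z\in\mathcal Z}|w_z|\le2,\qquad P(z_0)=\sum_{z\in\mathcal Z}w_zP(z)\quad\text{for all such }P.$$

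Let $E$ be the set of $x$ for which $z\mapsto L_z(x)$ extends holomorphically to $\|z\|<3r$ with modulus at most $\exp(r^{5/2})$. Apply (2) at $\vartheta+z/\sqrt n$, using $4r<n^{1/10}$ and $\|\Delta\|\le\sqrt r$. This shows that $Q_{\vartheta+z/\sqrt n}(E^c)$ is negligible, uniformly in $z\in\mathcal Z\cup\{z_0\}$.

For $x\in E$, apply Cauchy's estimate along complex lines through the origin. On $[-r,r]^d$, the function $L_z(x)$ is within $\exp(r^{5/2})2^{-r^3}$ of its Taylor polynomial of degree $r^3$. Integrating separately over $E$ and $E^c$ gives
$$\int\Big|L_{z_0}-\sum_zw_zL_z\Big|\,dQ_\vartheta\le3e^{r^{5/2}}2^{-r^3}+3\max_{z\in\mathcal Z\cup\{z_0\}}Q_{\vartheta+z/\sqrt n}(E^c),$$
which is negligible. Since $|e_\vartheta|\le1$, (9) shows that each of the $O(r^d)$ integrals in (8) is negligible. $\square$

#### 5.4.2. Two lemmas for (b)

The first lemma says that the spectral estimators are nearly independent of the score.

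**Lemma 5.3.** *Assume (G), (W), (L) and (V). For $\theta\in\mathcal N$ there are independent centered Gaussian vectors $(G_v)_{v\in V}$ and $G_\Delta$ such that the laws of $((H_v),\Delta)$ and $((G_v),G_\Delta)$ differ by $O(n^{-c})$, uniformly over rectangles. The variances $\sigma_v^2=\operatorname{Var}G_v$ are at least $\kappa/2$, and $\operatorname{Cov}G_\Delta=I_\theta+o(1)$.*

**Proof.** We use two results from [24].

First, let $\xi_1,\dots,\xi_N$ be i.i.d. centered vectors in $\mathbb R^p$ whose coordinate variances are bounded below and which satisfy $\mathbb E\|\xi_1\|^4\le B$, where $B\ge1$. Then $N^{-1/2}\sum\xi_i$ is within $C(B\log(pN))^CN^{-1/6}$, over rectangles, of the Gaussian law with the same covariance (Proposition 2.1 there, with $q=4$).

Second, for a Gaussian vector with variances bounded below, moving all faces of a rectangle by $u$ changes its probability by at most $Cu\sqrt{\log(2p)}$ (Nazarov's inequality, Lemma A.1 there). We may therefore ignore perturbations of size $O_\prec(n^{-c})$.

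Take $N=\lfloor n/(n_1+\ell)\rfloor\asymp n^{\kappa/2}$ blocks of length $n_1=\lfloor n^{1-\kappa/2}\rfloor$, separated by gaps of length $\ell$. In $H_v$, keep only the pairs $(t,s)$ that lie in a common block. In $\Delta$, keep only the indices in blocks and replace $\psi_t$ by $\bar\psi_t$.

At most $N(|h|+\ell)+n_1+\ell$ pairs with $t-s\equiv h$ modulo $n$ are deleted. Splitting at $|h|=n_1n^{-\kappa/4}$ and using (3), we find that the deleted matrix has squared Frobenius norm $O(n^{-\kappa/4})$. By Lemma 5.1, all deleted parts are $O_\prec(n^{-\kappa/8})$. The remaining vector is a sum of $N$ i.i.d. vectors, each with maximum norm $O_\prec(N^{-1/2})$. The first quoted result gives a Gaussian approximation with error $\ell^Cn^{-\kappa/12}$.

The expectation $\mathbb E[\bar Y_t(\tau_1)\bar Y_s(\tau_2)\bar\psi_{s'}]$ vanishes except for $O(n\ell^2)$ triples. By (3), the covariance between a spectral coordinate and the score part is therefore $O(\ell^2\sqrt b)$. Subtract from each Gaussian spectral coordinate its linear regression on the Gaussian score part. This makes the two parts independent and changes the coordinates by $O_\prec(n^{-\kappa/2})$. All these changes also tend to zero in $L^2$, which gives the statements on the covariances. $\square$

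The second lemma deals with the collinearity of the regressors. For $\beta\in\mathbb R^{\mathcal Z}$ put
$$g_\beta(x)=\sum_z\beta_zL_z(x),\qquad\tilde g_\beta(\delta)=\sum_z\beta_z\exp\big(z^\top\delta-\tfrac12z^\top I_\vartheta z\big).$$
The coefficients may be exponentially larger than these functions, so a termwise use of (2) does not suffice to compare them.

**Lemma 5.4.** *Let $\mathcal K$ be compact and convex with $\{\|\delta\|\le c\}\subset\mathcal K\subset\{\|\delta\|\le C\}$, and let $\|\cdot\|_{\mathcal K}$ be the supremum norm on $\mathcal K$. There is $\Lambda=C'r^{15}$, with $C'$ depending only on $c$, $C$ and $d$, such that*
$$\|\partial^{\mathbf j}\tilde g_\beta\|_{\mathcal K}\le\Lambda^{|\mathbf j|}\|\tilde g_\beta\|_{\mathcal K}$$
*for all $\beta$ and all multi-indices $\mathbf j$. If $2\Lambda\le n^{1/10}$ and $x$ satisfies (2) at $\vartheta$ with some $\Delta\in\mathcal K$, then, for all $\beta$,*
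$$|g_\beta(x)-\tilde g_\beta(\Delta)|\le2^{d+1}n^{-1/10}\|\tilde g_\beta\|_{\mathcal K}.$$

**Proof.** Fix $\delta\in\mathcal K$ and an integer $M\ge2/c$. Let $u^0\in\mathbb Z^d$ be nearest to $-M\delta$, and let $u^j$ be $u^0$ plus the $j$-th unit vector. Each of these vectors $u$ has bounded length and satisfies $\|\delta+u/M\|\le c$. By convexity, $\delta+su\in\mathcal K$ for $0\le s\le1/M$.

Since $u$ is an integer vector and $\mathcal Z$ is equispaced,
$$\tilde g_\beta(\delta+su)=e^{-rs\|u\|_1}P(e^{rs/k})$$
for a polynomial $P$ of degree at most $2k\|u\|_1$. For $0\le s\le1/(Mr)$, the prefactor is bounded above and below, and $e^{rs/k}$ covers an interval of length at least $1/(Mk)$. Markov's polynomial inequality gives $|P'(1)|\le Ck^3\|\tilde g_\beta\|_{\mathcal K}$. The derivative in $s$ at zero is therefore at most $Crk^2\|\tilde g_\beta\|_{\mathcal K}$ in absolute value.

Subtracting the derivatives along $u^j$ and $u^0$ bounds $\partial_j\tilde g_\beta(\delta)$. The space of these exponential sums is closed under differentiation, so iteration proves the first claim.

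For the second claim, write $e^{\eta(z)}-1=\sum_{\mathbf j}c_{\mathbf j}z^{\mathbf j}$. Cauchy's estimates give $|c_{\mathbf j}|\le2n^{-(1+|\mathbf j|)/10}$. Multiplying the coefficients $\beta_z$ by $z^{\mathbf j}$ amounts to differentiating in $\delta$, so
$$g_\beta(x)-\tilde g_\beta(\Delta)=\sum_{\mathbf j}c_{\mathbf j}\,\partial^{\mathbf j}\tilde g_\beta(\Delta).$$
Apply the first claim and sum the geometric series. $\square$

#### 5.4.3. Proof of (b)

By localization and a union bound, it suffices to fix $\vartheta\in\mathcal C$ and show that the bound holds w.o.p. on the event $X^0\in A_\vartheta$. The exponents $c$, $c_0$ and $c_1$ below do not depend on $\gamma$.

*The retained series.* W.o.p., all replicates satisfy (2) at $\vartheta$, with scores $\Delta^1,\dots,\Delta^R$. The same is true of the data, for some vector $\Delta^0$. To see this, let $E'$ be the set of $x$ that satisfy (2) at $\vartheta$ for some $\Delta$. Then $Q_\vartheta(E'^c)\le C\exp(-n^{c_0})$, and
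$$Q_{\theta_0}(E'^c)\le e^{Cr^2}Q_\vartheta(E'^c)+Q_{\theta_0}\big(p_{\theta_0}/p_\vartheta>e^{Cr^2}\big).$$
If $2\gamma<c_0$, both terms are negligible, the second by (2) at $\theta_0$. Now use (L1).

Define
$$\mathcal K_0=\{\delta:z^\top\delta\le\tfrac12z^\top I_\vartheta z\text{ for all }z\in\mathbb Z^d\text{ with }\|z\|\le r\},\qquad\mathcal K_\pm=(1\pm Cn^{-1/10})\mathcal K_0.$$
These convex sets contain a fixed ball about the origin and are uniformly bounded. We have $z^\top I_\vartheta z\ge c$ for nonzero integer $z$. For large $C$, (2) therefore gives
$$\Delta^i\in\mathcal K_-\ \Longrightarrow\ X^i\in A_\vartheta\ \Longrightarrow\ \Delta^i\in\mathcal K_+.\tag{10}$$

*The empirical law of the replicates.* The vectors $((H_v^i)_v,\Delta^i)$, $i\ge1$, depend only on the simulated innovations and their copies, so they are i.i.d. Put $\bar T_i=\max_v|H_v^i|/(x_\alpha\sigma_v)$. Let $\Psi$ be the distribution function of $\max_v|G_v|/(x_\alpha\sigma_v)$, and let $\Pi$ be the law of $G_\Delta$.

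By Lemma 5.2, w.o.p. $S_v(X^i)=\mu_v(\boldsymbol\tau)+H_v^i+O(n^{-c})$ for all $i\ge1$ and all $v$. Including $X^0$ changes an empirical distribution function by at most $1/R$. Lemma 5.3 and the Dvoretzky–Kiefer–Wolfowitz inequality therefore give, w.o.p.,
$$\hat\mu_v=\mu_v(\boldsymbol\tau)+O(n^{-c}\sigma_v),\qquad\hat w_v=x_\alpha\sigma_v\big(1+O(n^{-c})\big).$$
Now use $H_v^i\prec1$, Lemma 5.3 and the Vapnik–Chervonenkis inequality for rectangles in $\mathbb R^{d+1}$. After decreasing $c$, we obtain w.o.p.
$$\max_{i\ge1}|T_i-\bar T_i|\le n^{-c},\qquad\sup_B\Big|\frac1R\sum_{i=1}^R\mathbb I\{(\bar T_i,\Delta^i)\in B\}-(\Psi\otimes\Pi)(B)\Big|\le n^{-c},\tag{11}$$
where $B$ runs over rectangles.

The function $\Psi$ is continuous. It is also log-concave, by Prékopa's theorem for Gaussian measures. Let $\Psi(t_0)=1-\alpha$. A union bound gives $\Psi(t_0+C\sqrt{\log n})\ge1-\alpha/2$. Comparing $\log\Psi$ with the chord between these two points yields
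$$|\Psi(t_0+u)-\Psi(t_0)|\ge\frac{|u|}{\log n}\qquad(|u|\le1)\tag{12}$$
for large $n$. In particular, $|q_{\rm pl}-t_0|\le Cn^{-c}\log n$.

*The regression.* The rest of the argument is deterministic on the events above. Put $D(t,y)=\varrho(t-t_0-y)-\varrho(t-t_0)$ and
$$\mathcal M(\beta)=\frac1R\sum_{i\in\mathcal I}D\big(T_i,g_\beta(X^i)\big).$$
This function is convex, and $\mathcal M(0)=0$. Since $L_0\equiv1$, subtracting $t_0$ from $\hat\beta_0$ gives a minimizer $\beta^*$ of $\mathcal M$ with $g_{\beta^*}(X^0)=q_{\rm reg}-t_0$. We show that
$$\mathcal M(\beta)>0\quad\text{whenever}\quad\|\tilde g_\beta\|_{\mathcal K_+}=1/(4r).\tag{13}$$

The function $D$ is Lipschitz, and $|D(t,y)|\le|y|$. For $|y|\le1$, it is constant in $t$ on each of $(-\infty,t_0-1]$ and $[t_0+1,\infty)$. By Lemma 5.4, (10) and (11), we may drop $i=0$ and replace $(T_i,g_\beta(X^i))$ by $(\bar T_i,\tilde g_\beta(\Delta^i))$, at a cost of $O(R^{-1}+n^{-1/10}+n^{-c})$.

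Partition $\mathbb R^d$ into cubes of side $\zeta\in[n^{-1/10},1]$. Partition the $t$-axis into the two half-lines and $O(1/\zeta)$ intervals of length at most $\zeta$. The cubes meeting the closure of $\mathcal K_+\setminus\mathcal K_-$ have total $\Pi$-mass $O(\zeta)$. On every product cell whose cube lies in $\mathcal K_-$, the function $D(t,\tilde g_\beta(\delta))$ oscillates by $O(\Lambda\zeta)$, by Lemma 5.4. Applying (11) to the $O(\zeta^{-d-1})$ relevant cells gives a total error $O(\Lambda\zeta+\zeta^{-d-1}n^{-c})$.

Choose $\zeta=n^{-c_1}$ with $c_1=\min\{1/10,\kappa,c/(d+2)\}$. Uniformly over $\beta$ in (13),
$$\mathcal M(\beta)=\int_{\mathcal K_+}\int D\big(t,\tilde g_\beta(\delta)\big)\,d\Psi(t)\,d\Pi(\delta)+O(\Lambda n^{-c_1}).$$
By (12), for $|y|\le1$,
$$\int D(t,y)\,d\Psi(t)=\int_0^y\big(\Psi(t_0+u)-\Psi(t_0)\big)\,du\ge\frac{y^2}{2\log n}.$$

Let $\delta^*$ maximize $|\tilde g_\beta|$ on $\mathcal K_+$. By Lemma 5.4, $|\tilde g_\beta|\ge1/(8r)$ on the subset $(1-\lambda)\delta^*+\lambda\mathcal K_+$ of $\mathcal K_+$, where $\lambda=1/(C\Lambda)$. The density of $\Pi$ is bounded below on $\mathcal K_+$, so this subset has mass at least $\Lambda^{-d}/C$. Hence
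$$\mathcal M(\beta)\ge\frac{r^{-2-15d}}{C\log n}-Cr^{15}n^{-c_1}.$$
This is positive for large $n$ if $(17+15d)\gamma<c_1$. That condition also ensures $2\Lambda\le n^{1/10}$, as required in Lemma 5.4. Thus (13) holds.

Suppose that $\|\tilde g_{\beta^*}\|_{\mathcal K_+}>1/(4r)$. By convexity, some point on the segment from $0$ to $\beta^*$ would have norm $1/(4r)$ and $\mathcal M\le0$, contradicting (13). So $\|\tilde g_{\beta^*}\|_{\mathcal K_+}\le1/(4r)$. Since $\Delta^0\in\mathcal K_+$ by (10), Lemma 5.4 gives
$$|q_{\rm reg}-t_0|=|g_{\beta^*}(X^0)|\le\frac1{2r}.$$
Finally, $|q_{\rm pl}-t_0|\le Cn^{-c}\log n\le1/(2r)$, and therefore $|q_{\rm reg}-q_{\rm pl}|\le1/r$. $\square$
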